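# Contiguity of the Sparse Group LASSO to Its State Evolution, with Exact Laws for Group Selection and Rare Events

Claude

*Autonomous unpublished manuscript*

## Abstract

The state evolution of approximate message passing (AMP) describes the Sparse Group LASSO (SGL) as a proximal operator applied to the signal plus Gaussian noise. Chen, Bu and Xu gave this description for pseudo-Lipschitz test functions, i.i.d. Gaussian designs and groups of macroscopic size. We remove the restriction on the test function. For every Borel set, its probabilities under the estimator and under state evolution are each bounded by a constant times a fixed power of the other, up to an exponentially small term. This holds in finite samples, for every group structure, for correlated Gaussian designs and for a broad class of convex penalties. For uncorrelated designs we also show that state evolution gives the exact limit laws of selection errors and extreme coordinates. It predicts the probabilities of local events with vanishing relative error down to $e^{-o(\sqrt n)}$. As a consequence, we obtain a necessary and sufficient condition for exact group recovery in the proportional regime.

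## 1 Introduction

Consider the linear model
$$y=X\beta+w,\qquad X\in\mathbb R^{n\times p},$$
whose predictors are partitioned into groups of sizes $p_1,\dots,p_L$. The SGL estimate [14] is
$$\hat\beta=\operatorname*{argmin}_b\ \tfrac12\|y-Xb\|^2+h(b),\tag{1.1}$$
$$h(b)=(1-\gamma)\lambda\sum_{l=1}^L\sqrt{p_l}\,\|b_l\|+\gamma\lambda\|b\|_1.\tag{1.2}$$
Here $\|\cdot\|$ is the Euclidean norm. The cases $\gamma=1$ and $\gamma=0$ are the LASSO and the Group LASSO.

Building on the AMP analyses in [2, 4], Chen, Bu and Xu [6, Theorem 1] compare $\hat\beta$ with a thresholded Gaussian vector $b_*$. Their theorem says that uniformly pseudo-Lipschitz functions of the two vectors have the same limit. It assumes that $X$ is i.i.d. Gaussian, the signal is i.i.d., and $n$ and every $p_l$ are proportional to $p$.

Characterizations of this type have been refined in several directions. For the LASSO, [5, 11] give finite-sample bounds at scale about $n^{-1/4}$ for Lipschitz functions and treat the support size separately, and [5] allows correlated designs. The AMP analysis in [9] reaches about $n^{-1/3}$, and [8] treats non-Gaussian designs. For convex penalties, including the Group LASSO, [3] proves asymptotic normality of one-dimensional debiased contrasts. Poisson behavior in LASSO selection is studied in [13].

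These results concern regular test functions or particular statistics. Whether SGL selects even one false group cannot be decided by Lipschitz approximation at any rate, because an arbitrarily small change of $\hat\beta$ changes its support. Such questions require a comparison of the two laws on $\mathbb R^p$.

We make three contributions.

- **Theorem 1** compares the two laws on all Borel sets, in both directions. In particular they are mutually contiguous: a sequence of events is negligible for one if and only if it is negligible for the other.
- **Theorem 2** gives convergence in total variation for any vanishing fraction of the coordinates, including coordinates picked because their values are extreme.
- **Theorem 3** gives relative accuracy for rare local events.

To our knowledge these comparisons have not appeared in the literature, even for the LASSO.

The proofs start from a Kac–Rice computation. This method was applied to empirical risk minimization, at exponential precision, in [1, 10]. Here we need it up to constant factors. Describing an estimate jointly with its subgradient is the estimator augmentation of [16, 17], and our expansion of the Jacobian is the Steiner-type formula behind Hessian measures [7]. The saddle function and the preliminary localization follow [5, 11, 15]. Contiguity is used for the marginals of spin glasses in [12].

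Section 2 gives the setting and Section 3 the results. Section 4 works out two examples, and Section 5 lists open questions. The main proofs are in the appendices.

## 2 Setting

### 2.1 Assumptions and the AMP Fixed Point

Fix $M\ge1$. The letters $c,C$ denote positive constants that depend only on $M$ and may change from line to line.

- **(A1)** The rows of $X$ are i.i.d. $N(0,\Sigma/n)$, and the eigenvalues of $\Sigma$ lie in $[1/M,M]$.
- **(A2)** The vectors $\beta,w$ are deterministic, $\|\beta\|^2\le Mn$, and $\sigma:=\|w\|/\sqrt n\in[1/M,M]$.
- **(A3)** $p\le Mn$.
- **(A4)** The penalty $h:\mathbb R^p\to\mathbb R$ is convex, $h(0)=0$, and $h(b)\ge\|b\|_1/M$.

The SGL penalty dominates $\lambda\|b\|_1$. It therefore satisfies (A4) for all groups, all $\gamma\in[0,1]$ and all $\lambda\ge1/M$. Random $\beta$ and $w$ independent of $X$ are handled by conditioning.

Define the proximal operator
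$$\eta(u;\zeta)=\operatorname*{argmin}_b\ \tfrac\zeta2\|\Sigma^{1/2}(u-b)\|^2+h(b).$$
With $Z\sim N(0,\mathrm{Id})$ and $u=\beta+\tau\Sigma^{-1/2}Z$, the **state evolution** and **calibration** equations are
$$\tau^2=\sigma^2+\frac1n\mathbb E\|\Sigma^{1/2}(\eta(u;\zeta)-\beta)\|^2,\qquad \zeta=1-\frac1n\mathbb E\operatorname{div}\eta(u;\zeta).\tag{2.1}$$
For SGL with $\Sigma=\mathrm{Id}$, these are the finite-sample equations of [6], with threshold $\theta=\alpha\tau=\lambda/\zeta$.

### 2.2 Proximal Operator and Derivative

For SGL with $\Sigma=\mathrm{Id}$, the operator is explicit [6]. Let $\eta_{\rm soft}$ denote soft thresholding and put
$$t_l=\eta_{\rm soft}(u_l;\gamma\theta),\qquad a_l=\Big(1-\frac{(1-\gamma)\theta\sqrt{p_l}}{\|t_l\|}\Big)_+,$$
with $a_l=0$ if $t_l=0$. Let $D_l$ be the coordinate projection onto the support of $t_l$. Then $\eta(u;\zeta)_l=a_lt_l$. Almost everywhere, the Jacobian is block diagonal with blocks
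$$J_l=\mathbf 1\{a_l>0\}\Big(a_lD_l+(1-a_l)\frac{t_lt_l^\top}{\|t_l\|^2}\Big).\tag{2.2}$$

## 3 Main Results

### 3.1 State Evolution and Calibration

**Proposition 3.1.** *Under (A1)–(A4), the system (2.1) has a unique solution $(\tau_*,\zeta_*)\in(0,\infty)^2$, and $c\le\tau_*,\zeta_*\le C$.*

The proof is in Appendix C. Define the debiased estimate and the state evolution vectors
$$\hat u=\hat\beta+\zeta_*^{-1}\Sigma^{-1}X^\top(y-X\hat\beta),\qquad u_*=\beta+\tau_*\Sigma^{-1/2}Z,\qquad b_*=\eta(u_*;\zeta_*).$$
The optimality conditions for (1.1) say that $\hat\beta=\eta(\hat u;\zeta_*)$. Hence every comparison of $\hat u$ with $u_*$ contains a comparison of $\hat\beta$ with $b_*$.

### 3.2 State Evolution Characterizes the SGL Estimate Under All Measurable Functions

**Theorem 1.** *Under (A1)–(A4), $\hat\beta$ is almost surely unique, and for every Borel set $A\subset\mathbb R^p$,*
$$\mathbb P(\hat u\in A)\le C\,\mathbb P(u_*\in A)^c+Ce^{-cn},$$
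$$\mathbb P(u_*\in A)\le C\,\mathbb P(\hat u\in A)^c+Ce^{-cn}.$$

Limits below are taken as $n\to\infty$ with $M$ fixed.

**Corollary 3.2.** *Assume (A1)–(A4). Let $\varphi_n$ be arbitrary Borel functions, and let $m_n\in\mathbb R$ and $\delta_n>0$. Then $(\varphi_n(\hat\beta,\beta)-m_n)/\delta_n$ tends to zero in probability if and only if $(\varphi_n(b_*,\beta)-m_n)/\delta_n$ does. The same equivalence holds for tightness.*

*Proof.* Apply Theorem 1 to the sets $\{u:|\varphi_n(\eta(u;\zeta_*),\beta)-m_n|>t\delta_n\}$. ∎

This contains the pseudo-Lipschitz characterization. If $p\asymp n$ and the $\varphi_n$ are uniformly pseudo-Lipschitz, the Gaussian Poincaré inequality gives $\operatorname{Var}\varphi_n(b_*,\beta)=O(1/n)$. Thus
$$\varphi_n(\hat\beta,\beta)=\mathbb E_Z\varphi_n(b_*,\beta)+O_{\mathbb P}(n^{-1/2}).$$
In the setting of [6] with nonzero noise, the law of large numbers and (C.2) show that $(\tau_*,\zeta_*)$ converges to the solution of the limiting equations. The corollary applies equally to true positive and false discovery proportions, with no smoothing argument.

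The proof of Theorem 1 follows this outline:
$$\boxed{\ \text{law of }\hat u\ \xrightarrow{\text{Lemmas A.1, A.2}}\ \text{Gaussian models with varying }(\tau,\zeta)\ \xrightarrow{\text{Lemmas B.1–B.3}}\ \text{law of }u_*\ }$$
We split the sample space according to the estimation error and the residual norm, at resolution $n^{-1/2}$. On each piece, the density of $\hat u$ is compared with a Gaussian model fitted to that piece. A piece $k$ steps from the fixed point has weight at most $Ce^{-ck^2}$, so the sum loses no factor depending on $n$.

### 3.3 Beyond Negligible Events: Selection, Extremes and Rare Events

To identify probabilities exactly, we add one assumption.

- **(A5)** $\Sigma=\mathrm{Id}$, $h$ is the SGL penalty with $\lambda\le M$, $\|\beta\|_4^4\le Mn$, and $\tau_*^2-\sigma^2\ge1/M$.

The last condition says that the predicted mean squared error does not vanish. Call a group *large* if $p_l\ge n/M$. A *block* is either a single coordinate of a large group or an entire group that is not large.

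**Theorem 2.** *Assume (A1)–(A5). For each block $I$ let $A_I\subset\mathbb R^I$ be a Borel set, and put*
$$\pi_I=\mathbb P(u_{*,I}\in A_I),\qquad \mathsf R(u)=\{(I,u_I):u_I\in A_I\}.$$
*If $\sum_I|I|\pi_I=o(n)$, then the total variation distance between the laws of $\mathsf R(\hat u)$ and $\mathsf R(u_*)$ tends to zero.*

Each $A_I$ may be empty or the whole space. So when all groups are large, as in [6], any $o(n)$ prescribed coordinates of $\hat u$ are jointly close to independent Gaussians in total variation.

**Theorem 3.** *Assume (A1)–(A5). Let $I$ be a union of groups and $A\subset\mathbb R^I$ a Borel set, and put $\ell=1-\log\mathbb P(u_{*,I}\in A)$. If $\ell(|I|+\ell)=o(n)$, then*
$$\frac{\mathbb P(\hat u_I\in A)}{\mathbb P(u_{*,I}\in A)}\longrightarrow1.$$

Say that $b$ *misclassifies* group $l$ if exactly one of $b_l,\beta_l$ is zero. Let $N_{\rm err}$ count the groups misclassified by $\hat\beta$. Let $\pi_l$ be the probability that $b_*$ misclassifies group $l$. For $\Sigma=\mathrm{Id}$ this is an explicit Gaussian integral, by Section 2.2.

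**Corollary 3.3.** *Consider SGL under (A1)–(A4) with $\Sigma=\mathrm{Id}$.*

1. *$\mathbb P(N_{\rm err}=0)\to1$ if and only if $\sum_l\pi_l\to0$.*
2. *If (A5) holds and $\max_lp_l=o(n)$, then $\mathbb P(N_{\rm err}=0)=\prod_l(1-\pi_l)+o(1)$. If also $\max_l\pi_l\to0$ and $\sum_l\pi_l\to\mu<\infty$, then $N_{\rm err}$ converges in law to Poisson$(\mu)$.*
3. *If (A5) holds and the largest block has size $o(n)$, then for every $x\in\mathbb R$,*
$$\mathbb P\Big(\tau_*^{-2}\|\hat u-\beta\|_\infty^2\le2\log p-\log\log p+x\Big)\to\exp\big(-e^{-x/2}/\sqrt\pi\big).$$

*Proof.* The groups of $b_*$ are independent, so part 1 follows from Theorem 1.

For part 2, pass to a subsequence. If $\sum\pi_l\to\infty$, both sides vanish by Theorem 1. If $\sum\pi_l$ is bounded, then $\sum p_l\pi_l=o(n)$, and Theorem 2 reduces both claims to independent Bernoulli variables.

For part 3, let $A_I$ be the set where some coordinate of $I$ exceeds the stated threshold. Then $\pi_I=O(|I|/p)$, so Theorem 2 applies. Also $p\to\infty$, because $n/M\le\mathbb E\|b_*-\beta\|^2\le Cp$. The displayed limit is the classical one for independent Gaussians. ∎

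**Remark 3.4.** The size of the lower bound in (A4) is used only in Proposition 3.1. The three theorems therefore remain valid for arbitrarily small $\lambda>0$ whenever the conclusion of that proposition holds.

## 4 Examples

### 4.1 Benefits of Groups

How large must groups be for SGL to select no null group? Take $\Sigma=\mathrm{Id}$, a fixed $\gamma<1$, and groups of common size $p_0\sim\kappa\log p$, a non-vanishing fraction of which are null. Suppose $\lambda/(\tau_*\zeta_*)\to\alpha<\infty$. By Cramér's theorem, $b_*$ selects a given null group with probability $e^{-p_0(\mathcal I+o(1))}$, where
$$\mathcal I=\sup_{t\ge0}\Big\{t(1-\gamma)^2\alpha^2-\log\mathbb E\,e^{t\,\eta_{\rm soft}(Z_1;\gamma\alpha)^2}\Big\}.$$
By independence and Theorem 1, the probability that SGL selects no null group tends to one if $\kappa\mathcal I>1$, and to zero if $\kappa\mathcal I<1$. For the Group LASSO with $\alpha>1$, the critical group size is
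$$\frac{2\log p}{\alpha^2-1-\log\alpha^2}.$$

### 4.2 Limits of the Comparison

Take $n=2p$ and $\Sigma=\mathrm{Id}$. As Remark 3.4 permits, let $\lambda\downarrow0$ so fast that the probabilities below are asymptotically those of least squares, for which $\tau_*^2=2\sigma^2$ and $\zeta_*=1/2$. Write $\mathrm{Chi}^2_k$ for independent chi-square variables.

With Gaussian noise, $\|\hat\beta-\beta\|^2/(n\sigma^2)$ would have the law of $\mathrm{Chi}^2_p/\mathrm{Chi}^2_{p+1}$. That variable is the one for fixed $\|w\|$ multiplied by an independent $\mathrm{Chi}^2_n/n$. Hence
$$\sqrt p\,\log\frac{\|\hat\beta-\beta\|^2}{n\sigma^2}\Rightarrow N(0,3),$$
whereas state evolution gives $N(0,2)$. In this generality, contiguity cannot be improved to total variation convergence of the whole vector.

Also, $(\hat\beta_1-\beta_1)/\tau_*$ has the law of $\sqrt n\,\Theta/(\mathrm{Chi}^2_{p+1}/p)^{1/2}$, where $\Theta$ is a coordinate of an independent uniform unit vector in $\mathbb R^n$. Laplace's method shows that its tail at $tn^{1/4}$, divided by the Gaussian tail, tends to $e^{t^4/4}$. So the range $\ell=o(\sqrt n)$ in Theorem 3 is sharp in this class, and the exponent $c$ in Theorem 1 cannot be $1$.

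## 5 Discussion and Future Work

State evolution determines exactly which sequences of events are negligible for SGL. It also gives exact limits for events that involve a small part of the vector, although global fluctuations can differ.

The argument needs a Gaussian design, positive noise and deterministic tuning parameters. Theorems 2 and 3 also use $\Sigma=\mathrm{Id}$, and Theorem 3 does not cover single coordinates of large groups. Removing these restrictions, and comparing joint laws along the SGL path, are natural next steps.

## References

1. K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.
2. M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory* 58, 2012.
3. P. C. Bellec, C.-H. Zhang. Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.* 51, 2023.
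4. R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Inf. Inference* 9, 2020.
5. M. Celentano, A. Montanari, Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.* 51, 2023.
6. K. Chen, Z. Bu, S. Xu. Asymptotic statistical analysis of Sparse Group LASSO via approximate message passing algorithm. arXiv:2107.01266.
7. A. Colesanti, D. Hug. Steiner type formulae and weighted measures of singularities for semi-convex functions. *Trans. Amer. Math. Soc.* 352, 2000.
8. Q. Han, Y. Shen. Universality of regularized regression estimators in high dimensions. *Ann. Statist.* 51, 2023.
9. G. Li, Y. Wei. A non-asymptotic distributional theory of approximate message passing for sparse and robust regression. arXiv:2401.03923.
10. A. Maillard, G. Ben Arous, G. Biroli. Landscape complexity for the empirical risk of generalized linear models. *MSML*, 2020.
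11. L. Miolane, A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* 49, 2021.
12. E. Mordecki, A. A. Rahman, M. Sáenz. A contiguity approach to replica symmetric marginals. arXiv:2608.12309.
13. *Poisson geometry of selective inference in proportional dimensions.* arXiv:2612.41785.
14. N. Simon, J. Friedman, T. Hastie, R. Tibshirani. A sparse-group lasso. *J. Comput. Graph. Statist.* 22, 2013.
15. C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.
16. Q. Zhou. Monte Carlo simulation for Lasso-type problems by estimator augmentation. *J. Amer. Statist. Assoc.* 109, 2014.
17. Q. Zhou, S. Min. Estimator augmentation with applications in high-dimensional group inference. *Electron. J. Stat.* 11, 2017.

## Appendix A. The Law of the Estimate in Proximal Coordinates

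Except in the proof of Proposition 3.1, we change variables by $b\mapsto\Sigma^{1/2}b$ and take $\Sigma=\mathrm{Id}$. Put $\rho_*=\tau_*\zeta_*$. We use only the following facts:

- $p\le Mn$ and $\sigma,\tau_*,\rho_*\in[c,C]$.
- $h$ is finite and convex, $h(0)=0$, and $h\ge c_0\|\cdot\|$ for some $c_0>0$, whose value enters no estimate.

We may assume $n$ is large, since otherwise the inequalities of Theorem 1 hold with a large $C$.

### A.1 Uniqueness

All minimizers of (1.1) have the same residual $r=y-X\hat\beta$, by strict convexity of the loss. If $r=0$, then $0\in\partial h(\hat\beta)$, so $\hat\beta=0$ and $y=0$. This has probability zero.

The optimal value is locally Lipschitz in $X$, hence differentiable almost everywhere. The cost of any fixed minimizer $b$, as a function of $X$, touches the optimal value from above. At a point of differentiability the gradient is therefore $r(\beta-b)^\top$. Since $r\neq0$, this determines $b$.

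### A.2 Gaussian Models

For $u\in\mathbb R^p$ write
$$b=\eta(u;\zeta_*),\quad v=\beta-b,\quad s=\zeta_*(u-b),\quad d=\|v\|/\sqrt n,\quad m=\langle s,v\rangle/n.$$
The map $u\mapsto(b,s)$ is Minty's Lipschitz parametrization of the graph of $\partial h$. The Jacobian $J$ of $b$ exists almost everywhere and is symmetric with eigenvalues in $[0,1]$.

Choose an orthonormal eigenbasis of $J$, uniformly at random within each eigenspace. Under (A5), do this separately in each group. Keep each basis vector independently, with probability equal to its eigenvalue. Let $S$ be the span of the kept vectors, $K=\dim S$, and $\mu_u$ the law of $S$.

A subscript $S$ denotes projection of a vector, or compression of a matrix, to $S$. Expanding by columns in the eigenbasis gives, for symmetric $H$,
$$\det\big(\zeta_*(\mathrm{Id}-J)+HJ\big)=\int\zeta_*^{p-K}\det(H_S)\,\mu_u(dS).\tag{A.1}$$
Empty determinants equal one. Set
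$$\nu(du,dS)=\zeta_*^{p-K}\mu_u(dS)\,du,\qquad T=(\|v\|^2,\langle s,v\rangle,\|s\|^2,K),$$
and for $\tau,\rho>0$ define
$$q_{\tau,\rho}=(2\pi\rho^2)^{-p/2}e^{\langle\vartheta(\tau,\rho),T\rangle},\qquad\vartheta(\tau,\rho)=\Big(-\frac1{2\tau^2},\frac1{\rho\tau},-\frac1{2\rho^2},\log\frac\rho\tau\Big).$$

The map $u\mapsto Z=s/\rho-v/\tau$ is a Lipschitz bijection, and $b=\eta(\beta+\tau Z;\rho/\tau)$. By change of variables and (A.1) with $H=(\rho/\tau)\mathrm{Id}$, the measure $Q_{\tau,\rho}=q_{\tau,\rho}\nu$ is a probability measure under which $Z$ is standard Gaussian.

A star denotes the parameters $(\tau_*,\rho_*)$. Under $Q_*$, the vector $u$ has the law of $u_*$, and $S$ has conditional law $\mu_u$. For two parameter pairs, normalization gives
$$\frac{q_{\tau',\rho'}}{q_{\tau,\rho}}=\frac{e^{\langle\vartheta'-\vartheta,\,T-E_{\tau,\rho}T\rangle}}{E_{\tau,\rho}\,e^{\langle\vartheta'-\vartheta,\,T-E_{\tau,\rho}T\rangle}}.\tag{A.2}$$
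The denominator is at least one, by Jensen's inequality.

### A.3 The Density of the Estimate

Let $e=v/\|v\|$, or a fixed unit vector if $v=0$. Put $\bar s=\langle s,e\rangle/\sqrt n$, so that $m=d\bar s$. For an auxiliary variable $\chi>0$ define
$$\varrho^2=\sigma^2+2m-d^2\chi,\qquad\omega=\chi-\frac{\bar s^2}{\varrho^2},\qquad\Gamma=\mathrm{Id}-\Big(1-\frac{n\omega}{n-1}\Big)ee^\top.$$
Let $g_n$ be the density of $\mathrm{Chi}^2_{n-1}/n$, and write $(n)_K=n(n-1)\cdots(n-K+1)$. On $\{\varrho^2\chi>\bar s^2\}$ take $\varrho>0$ and set
$$B=\det(\Gamma_S)\Big(1-\frac Kn+\frac{s_S^\top\Gamma_S^{-1}s_S}{n\varrho^2}\Big),$$
$$f=\Big(\frac\varrho\sigma\Big)^{n-2}g_n(\omega)\,\frac{e^{-\|s\|^2/(2\varrho^2)}}{(2\pi\varrho^2)^{p/2}}\cdot\frac{(n)_K}{n^K}\,B.$$
Elsewhere set $f=0$. Note that $f\ge0$, and that $f=0$ if $K>n$.

**Lemma A.1.** *The measure $P=f\,d\nu\,d\chi$ is a probability measure. Under it, $(u,\varrho)$ has the law of $(\hat u,\hat\rho)$, where $\hat\rho=\|y-X\hat\beta\|/\sqrt n$.*

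*Proof.* **Step 1: the gradient at a fixed point.** Fix $v$ and let $r=w+Xv$ and $\xi=Xe$. In Steps 1 and 2, $s$ denotes an arbitrary value of $X^\top r$. Put $\chi=\|\xi\|^2$ and $z=\langle\xi,w\rangle/\|w\|$. Then
$$\bar s=\sigma z+d\chi,\qquad\|r\|^2/n=\varrho^2,\qquad\sigma^2(\chi-z^2)=\varrho^2\omega.$$
The pair $(z,\chi)$ has density $\sqrt{n/2\pi}\,e^{-nz^2/2}g_n(\chi-z^2)$. Given $\xi$, the component of $X^\top r$ orthogonal to $e$ is isotropic Gaussian with variance $\varrho^2$. Changing from $z$ to $\langle s,e\rangle$ divides the density by $\sigma\sqrt n$. Hence $(X^\top r,\chi)$ has density
$$(\varrho/\sigma)^{n-2}g_n(\omega)(2\pi\varrho^2)^{-p/2}e^{-\|s\|^2/(2\varrho^2)}.$$

**Step 2: the determinant.** Condition on $\xi$ and on $X^\top r=s$. Rotate $\mathbb R^n$ so that $r$ lies along the first axis and $\xi=(\bar s/\varrho,\sqrt\omega,0,\dots,0)$. The first row of $X$ is then $s^\top/(\sqrt n\varrho)$. The other rows remain independent Gaussian on $e^\perp$.

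Hold the first row fixed. By Cauchy–Binet, the expectation of $\det((X^\top X)_S)$ is a polynomial of degree at most two in $\sqrt\omega$. Changing the sign of the second row shows that it is even, hence affine in $\omega$. We may therefore replace $\omega$ by $\omega\,\mathrm{Chi}^2_{n-1}/(n-1)$. The Gram matrix $H$ of rows $2,\dots,n$ then becomes Wishart, with $n-1$ degrees of freedom and scale $\Gamma/n$. For $K\geq1$,
$$\mathbb E\det H_S=\frac{(n-1)_K}{n^K}\det\Gamma_S,\qquad\mathbb E\operatorname{adj}H_S=\frac{(n-1)_{K-1}}{n^{K-1}}\operatorname{adj}\Gamma_S.$$
The second identity follows from the first in dimension $K-1$, by rotation invariance and a linear change of variables. Now use $\det(H+aa^\top)=\det H+a^\top\operatorname{adj}(H)a$. The conditional expectation of $\det((X^\top X)_S)$ is $(n)_Kn^{-K}B$, and this also holds for $K=0$.

**Step 3: the area formula.** For fixed $X$, consider the Lipschitz map
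$$G(u)=s(u)-X^\top(w+Xv(u)).$$
Its Jacobian determinant is (A.1) with $H=X^\top X$, and is nonnegative. Solutions of $G(u)=t$ correspond bijectively to minimizers of the cost (1.1) minus $\langle t,b\rangle$.

For $\|t\|<c_0$ such minimizers exist. For almost every such $t$ there is only one, because the convex conjugate of the cost is differentiable almost everywhere. Let $u_t$ be the solution and $\rho_t$ its normalized residual norm. By coercivity and Section A.1, $(u_t,\rho_t)\to(\hat u,\hat\rho)$ as $t\to0$, almost surely.

For $F$ continuous with compact support in $\mathbb R^p\times(0,\infty)$, the area formula gives
$$\int_{\|t\|<\delta}F(u_t,\rho_t)\,dt=\int\mathbf 1\{\|G(u)\|<\delta\}\,F\Big(u,\frac{\|w+Xv\|}{\sqrt n}\Big)\det DG(u)\,du.$$
Take expectations, divide by the volume of the ball, and let $\delta\to0$. The left side tends to $\mathbb EF(\hat u,\hat\rho)$.

By Steps 1 and 2, the right side is the average over $\|t\|<\delta$ of $\int F(u,\varrho)f\,d\nu\,d\chi$, with $s-t$ replacing $s$ in $f$ and $\varrho$. The integrand is continuous in $t$ and has compact support in $u$. It is bounded by a polynomial in $\chi$ times $e^{-n\chi/2}$. Dominated convergence gives $\mathbb EF(\hat u,\hat\rho)=\int F\,dP$. Since $\hat\rho>0$ almost surely, $P$ has mass one. ∎

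Define $\epsilon(\tau,\rho)=(\epsilon_1,\epsilon_2)$, an affine function of $T/n$, by
$$\epsilon_1=\frac{\sigma^2+d^2}{\tau^2}-1,\qquad\epsilon_2=\frac{\rho-m/\rho}\sigma-\frac\sigma\tau.$$
Also put
$$W(K,\zeta)=\frac{(n)_K}{n^K}\zeta^{n-K}e^{n(1-\zeta)}=\frac{n!\,e^n}{n^n}\,\mathbb P\big(\mathrm{Poisson}(n\zeta)=n-K\big).$$

**Lemma A.2.** *Let $\tau>0$, $x=\omega\tau^2/\sigma^2$ and $\epsilon=\epsilon(\tau,\varrho)$. On $\{\varrho^2\chi>\bar s^2\}$,*
$$\frac f{q_{\tau,\varrho}}=\frac{\tau^3g_n(1)}{\sigma\varrho^2}\,B\,W(K,\varrho/\tau)\,x^{(n-3)/2}\exp\Big\{\frac n2(1+\epsilon_1)(1-x)-\frac n2\epsilon_2^2\Big\}.\tag{A.3}$$

*Proof.* Use $g_n(\omega)=g_n(1)\omega^{(n-3)/2}e^{n(1-\omega)/2}$. Direct division gives (A.3) with the expression in braces replaced by
$$n\Big(-\frac{1+\omega}2+\frac{\varrho-m/\varrho}\tau+\frac{d^2}{2\tau^2}\Big).$$
The definitions give $(\varrho-m/\varrho)^2=\sigma^2-d^2\omega$. Expanding $\epsilon_2^2$ therefore yields
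$$\frac{2(\varrho-m/\varrho)}\tau=1-\frac{d^2\omega}{\sigma^2}+\frac{\sigma^2}{\tau^2}-\epsilon_2^2.$$
Substituting this proves the claim. ∎

By Stirling's formula, $g_n(1)\asymp\sqrt n$, and $W(K,\zeta)\le C$ when $\zeta\ge c$. All eigenvalues of $\Gamma_S$ equal one, except possibly one lying between $1$ and $n\omega/(n-1)$. Thus, for $K\le n$,
$$\min(1,\omega)\Big(1-\frac Kn\Big)\le B\le2(1+\omega)\Big(1+\frac{\|s\|^2}{n\varrho^2}\Big).\tag{A.4}$$

## Appendix B. Proof of Main Results

Let $\mathcal N=[\tau_*/2,2\tau_*]\times[\rho_*/2,2\rho_*]$. We use three lemmas, which are proved in Appendix C.

**Lemma B.1 (concentration).** *For $(\tau,\rho)\in\mathcal N$ and $\|t\|\le c$,*
$$E_{\tau,\rho}\|T\|\le Cn,\qquad\log E_{\tau,\rho}\,e^{\langle t,T-E_{\tau,\rho}T\rangle}\le Cn\|t\|^2.$$
*Under (A5), the groups are independent under $Q_{\tau,\rho}$. The same bounds then hold for the contribution $T_I$ of any union of groups, with $|I|$ in place of $n$.*

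**Lemma B.2 (stability).** *We have $E_*\epsilon(\tau_*,\rho_*)=0$ and $E_*K=n(1-\zeta_*)$. On $\mathcal N$,*
$$\|E_{\tau,\rho}\,\epsilon(\tau,\rho)\|\ge c\big(|\tau-\tau_*|+|\rho-\rho_*|\big).$$

**Lemma B.3 (localization).** *There is $C_0=C_0(M)$ such that, for each small $\delta_0>0$, the event*
$$\Omega=\big\{|\sqrt{\sigma^2+d^2}-\tau_*|\le\delta_0,\ |\varrho-\rho_*|\le\delta_0,\ \|s\|^2\le C_0n\big\}$$
*satisfies $P(\Omega^c)\le Ce^{-cn}$. Here $c,C$ may also depend on $\delta_0$.*

Throughout, $\bar T=(T-E_*T)/\sqrt n$.

### B.1 Proof of Theorem 1

We allow $A$ to be any event in the variables $(u,S)$.

**First inequality.** Choose $\delta_0=\delta_0(M)$ small enough that all exponential moments below are within the range of Lemma B.1. For integers $i,j$, put $\tau_i=\tau_*+i/\sqrt n$, $\rho_j=\rho_*+j/\sqrt n$ and $k=|i|+|j|$. Cover $\Omega$ by the cells
$$\Omega_{ij}=\Omega\cap\big\{|\sqrt{\sigma^2+d^2}-\tau_i|\le n^{-1/2},\ |\varrho-\rho_j|\le n^{-1/2}\big\},\qquad k\le2\delta_0\sqrt n+2.$$
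The subscript $ij$ denotes the parameters $(\tau_i,\rho_j)$. Let $D=\|T-E_{ij}T\|/\sqrt n$.

Apply (A.3) on $\Omega_{ij}$ with $\tau=\tau_i$. There $|\epsilon_1|\le C/\sqrt n$. The inequality $\log x\le x-1-\frac14\min(|x-1|,|x-1|^2)$ then gives, for all $x>0$,
$$(1+x)\,x^{(n-3)/2}e^{n(1+\epsilon_1)(1-x)/2}\le Ce^{-\sqrt n|x-1|}.$$
Since $m$ is bounded on $\Omega$, replacing $\varrho$ by $\rho_j$ changes $\epsilon_2$ by $O(n^{-1/2})$. By (A.2), $q_{\tau_i,\varrho}\le q_{ij}e^{CD}$. Together with (A.4), these bounds give
$$f\le C\sqrt n\,e^{-\sqrt n|x-1|}\exp\Big(CD-\frac n4\|\epsilon(\tau_i,\rho_j)\|^2\Big)q_{ij}\quad\text{on }\Omega_{ij}.$$
On this cell, $x=(\tau_i^2/\sigma^2)(\chi-\bar s^2/\rho_j^2)+O(n^{-1/2})$. So for fixed $(u,S)$, the integral of $\sqrt n\,e^{-\sqrt n|x-1|}$ over the admissible $\chi$ is at most $C$.

By Lemma B.2, $\sqrt n\|\epsilon(\tau_i,\rho_j)\|\ge c(k-CD)_+$. For any $a\in(0,1]$ we have $(k-CD)_+^2\ge ak^2-2CakD$. Therefore, with constants independent of $a$,
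$$P(A\cap\Omega_{ij})\le Ce^{-cak^2}E_{ij}\big[\mathbf 1_Ae^{C(1+ak)D}\big].\tag{B.1}$$

Lemma B.1 gives $E_{ij}e^{tD}\le Ce^{Ct^2}$ for $0\le t\le c\sqrt n$. By Cauchy–Schwarz, the right side of (B.1) is at most $CQ_{ij}(A)^{1/2}e^{-cak^2+Ca^2k^2}$. Fix $a$ small, so that this is at most $CQ_{ij}(A)^{1/2}e^{-c_1k^2}$.

Cauchy–Schwarz, (A.2) and Lemma B.1 also give $Q_{ij}(A)\le Q_*(A)^{1/2}e^{C_1k^2}$. Bound $Q_{ij}(A)^{1/2}$ by $Q_{ij}(A)^{a'}$ with $a'=\min\{1/2,c_1/(2C_1)\}$. We obtain
$$P(A\cap\Omega_{ij})\le C\,Q_*(A)^c\,e^{-ck^2}.\tag{B.2}$$
Summing over $i,j$ and adding $P(\Omega^c)$ proves the first inequality.

**Second inequality.** Let $1\le t\le c_2\sqrt n$ with $c_2$ small, and suppose $\|\bar T\|\le t$. Then $d$ and $\bar s$ are bounded, and $\epsilon=\epsilon(\tau_*,\rho_*)=O(t/\sqrt n)$. At $\chi_0=\bar s^2/\rho_*^2+\sigma^2/\tau_*^2$, direct substitution gives
$$\varrho^2-\rho_*^2=-\sigma^2\big(\epsilon_1+2\sigma\epsilon_2/\tau_*+\epsilon_2^2\big).$$
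Take $\tau=\tau_*$ in (A.3). For $|\chi-\chi_0|\le n^{-1/2}$, it follows that $\omega>0$ and that
$$\varrho-\rho_*,\qquad x-1,\qquad\epsilon(\tau_*,\varrho),\qquad1-K/n-\varrho/\tau_*$$
are all $O(t/\sqrt n)$.

Now $B\ge c$ by (A.4), and $W\ge ce^{-Ct^2}$ by Stirling's formula. Taylor expansion at $x=1$ bounds the product of the last two factors of (A.3) below by $ce^{-Ct^2}$. By (A.2) and Lemma B.1, $q_{\tau_*,\varrho}\ge e^{-Ct^2}q_*$. Integrating over this interval of $\chi$ cancels the factor $g_n(1)\asymp\sqrt n$, so
$$\int f\,d\chi\ge ce^{-C_2t^2}q_*\quad\text{on }\{\|\bar T\|\le t\}.$$
Using Lemma B.1 for the complement,
$$Q_*(A)\le Ce^{C_2t^2}P(A)+Ce^{-ct^2}.$$
Choose $t^2=\log(1/P(A))/(2C_2)$, truncated to $[1,c_2^2n]$. This proves the second inequality. ∎

### B.2 A Criterion for Exact Probabilities

From now on assume (A5). Put
$$\Delta=\sqrt n(\varrho-\rho_*),\qquad Y=(\|v_S\|^2,\langle s_S,v_S\rangle,\|s_S\|^2)/n.$$
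By (B.2) and Lemma B.3, the pair $(\bar T,\Delta)$ is tight under $P$.

**Lemma B.4.** *Let $A_n$ be events in $(u,S)$ with $Q_*(A_n)>0$. Suppose that*

*(a) $E_*[F(\bar T,Y)\mid A_n]-E_*F(\bar T,Y)\to0$ for every continuous, compactly supported $F$, and*

*(b) $\lim_{R\to\infty}\limsup_nP(A_n,\ \|\bar T\|+|\Delta|>R)/Q_*(A_n)=0$.*

*Then $P(A_n)/Q_*(A_n)\to1$.*

*Proof.* It suffices to treat subsequences along which $\sigma,\tau_*,\rho_*,p/n$ and $E_*T/n$ converge. For bounded $\bar T$, (A5) gives $d\ge c$. We can therefore change variables from $\chi$ to $\Delta$, with $|d\chi|=2\varrho\,d\Delta/(d^2\sqrt n)$.

We claim that the density of $P$ with respect to $Q_*\otimes d\Delta$ converges to a continuous function $H(\bar T,Y,\Delta)$, uniformly for bounded $(\bar T,\Delta)$. Use (A.3) with $\tau=\tau_*$, and note that $\omega=(\sigma^2-(\varrho-m/\varrho)^2)/d^2$.

- The quantities $x-1$, $\epsilon_1$, $\epsilon_2$ and $1-K/n-\varrho/\tau_*$ are smooth functions of $(T/n,\varrho)$ that vanish at $(E_*T/n,\rho_*)$. Multiplied by $\sqrt n$, they converge to linear functions of $(\bar T,\Delta)$. Taylor's and Stirling's formulas then give convergence of $W$, of $g_n(1)/\sqrt n$, and of the product of the last two factors of (A.3).
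- The factor $B$ is a polynomial in $Y$ with converging coefficients.
- The function $n^{-1}\log(q_{\tau_*,\varrho}/q_*)$ is smooth in $(T/n,\varrho)$ and vanishes at $\varrho=\rho_*$. At $T=E_*T$ it is nonpositive by (A.2), so its gradient vanishes at $(E_*T/n,\rho_*)$. Hence $\log(q_{\tau_*,\varrho}/q_*)$ converges to a quadratic form in $(\bar T,\Delta)$.

This proves the claim. Let $\phi(\bar T,\Delta)\in[0,1]$ be a continuous, compactly supported cutoff equal to one on $\{\|\bar T\|+|\Delta|\le R\}$. Set $F=\int\phi H\,d\Delta$. Since $Y$ is bounded where $\phi\neq0$, condition (a) applies to $F$, and
$$\frac{E_P[\mathbf 1_{A_n}\phi]}{Q_*(A_n)}=E_*[F\mid A_n]+o(1)=E_*F+o(1)=E_P\phi+o(1).$$
Let $R\to\infty$, using (b) on the left and tightness on the right. ∎

### B.3 Proof of Theorem 2

Taking complements if necessary, it suffices to show $P(A_n)/Q_*(A_n)\to1$ for all $\mathsf R$-measurable events with $Q_*(A_n)\ge1/2$. Condition (b) follows from tightness. For (a), we show that under $Q_*$ the tight vector $(\bar T,Y)$ is within $o_{\mathbb P}(1)$ of a vector independent of $\mathsf R$.

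**Step 1: additive statistics.** Use the notation of Section 2.2. For a large group $l$, let $U_l$ consist of $N_l=\operatorname{tr}D_l$ and the Gram matrix of $t_l,u_l,\beta_l,D_lu_l,D_l\beta_l$. There are at most $M^2$ large groups.

Let $V$ collect the vectors $(U_l-E_*U_l)/\sqrt n$ and the centered total contribution of the other groups to $(\bar T,Y)$. Then $V=\sum_IV_I$ is a sum of independent centered block contributions.

For a group that is not large, Lemma B.1 gives $E_*\|V_I\|^4\le C(|I|/n)^2$. For a coordinate $j$ of a large group, $E_*\|V_j\|^4\le C(1+\beta_j^2)^2/n^2$. The latter uses that the threshold is bounded and that $\mathbb P(|u_j|\le\gamma\theta)$ has Gaussian decay in $\beta_j$.

If $\pi_I>1/2$, put $V_I'=0$. Otherwise put $V_I'=V_I$ when $u_I\notin A_I$, and when $u_I\in A_I$ let $V_I'$ be a fresh draw from the law of $V_I$ given $u_I\notin A_I$. Then $V'=\sum_I(V_I'-E_*V_I')$ is independent of $\mathsf R$. By independence of the blocks and Cauchy–Schwarz,
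$$E_*\|V-V'\|^2\le C\sum_I\sqrt{\pi_I\,E_*\|V_I\|^4}\le\frac Cn\Big((p+\|\beta\|_4^4)\sum_I|I|\pi_I\Big)^{1/2}\to0.$$

**Step 2: large groups.** By (2.2), $S_l=\{0\}$ if $a_l=0$. Otherwise $S_l$ is the span of $t_l$ and a uniformly random subspace, of dimension Binomial$(N_l-1,a_l)$, of the orthogonal complement of $t_l$ in the range of $D_l$. Also $N_l\ge cn$ with probability tending to one.

Conditional on $u$, the contribution $Y_l$ therefore has vanishing variance, and the binomial variable can be coupled with a normal one. This gives
$$Y_l=\frac1n\big(v_l^\top J_lv_l,\ s_l^\top J_lv_l,\ s_l^\top J_ls_l\big)+o_{\mathbb P}(1),$$
$$K_l=a_lN_l+\sqrt{a_l(1-a_l)N_l}\;G_l+o_{\mathbb P}(\sqrt n),$$
where the $G_l$ are standard Gaussians independent of $(u,V,V')$.

We have $v_l=\beta_l-a_lt_l$, $s_l=\zeta_*(u_l-a_lt_l)$ and $E_*\|t_l\|^2\ge cn$. Hence $a_l$, $a_lN_l/n$ and the first three entries of $T_l/n$ are uniformly Lipschitz functions of $U_l/n$ near its mean. So is the displayed expression for $Y_l$, apart from the factor $\mathbf 1\{a_l>0\}$. Thus
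$$(\bar T,Y)=\Phi_n(V,G)+o_{\mathbb P}(1),$$
where the maps $\Phi_n$ are equicontinuous on bounded sets apart from these indicators.

Each indicator compares $\|t_l\|^2$ with a deterministic number. This sum has variance of order $n$ and satisfies Lyapunov's central limit theorem, because $\|\beta\|_4^4\le Mn$. It therefore falls in any given interval of length $o(\sqrt n)$ with probability $o(1)$. So the indicators computed from $V$ and from $V'$ agree with probability tending to one.

It follows that $(\bar T,Y)=\Phi_n(V',G)+o_{\mathbb P}(1)$. Since $(V',G)$ is independent of $\mathsf R$, condition (a) holds. ∎

### B.4 Proof of Theorem 3

Identify $A$ with the event $\{u_I\in A\}$, so that $Q_*(A)=e^{1-\ell}$. Write $\bar T=\bar T_I+\bar T_{I^c}$. For fixed $t>0$, Lemma B.1 gives
$$Q_*(\|\bar T_I\|>t)\le C\exp\big(-c\min\{t^2n/|I|,\ t\sqrt n\}\big).\tag{B.3}$$
By hypothesis, the minimum divided by $\ell$ tends to infinity. So $\bar T_I\to0$ in probability under both $Q_*$ and $Q_*(\cdot\mid A)$. The same holds for $Y_I$, because $\|Y_I\|\le C\|T_I\|/n$ and $|I|=o(n)$. The other groups are independent of $A$. This proves condition (a) of Lemma B.4.

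For (b), return to the cells $\Omega_{ij}$, and bound $D$ by $D_I+D_{I^c}$, the corresponding quantities for $T_I$ and $T_{I^c}$. Put $r_k=\max\{2,\ell/(1+k)\}$. Since $\delta_0$ is small and $\ell=o(\sqrt n)$, the product $r_k(1+k)$ is at most a small multiple of $\sqrt n$.

Apply Hölder's inequality with exponent $r_k$ twice: first to remove the exponential factor, and then to pass from $Q_{ij}$ to $Q_*$. Formula (A.2) and Lemma B.1, both applied to the groups in $I$, give
$$E_{ij}\big[\mathbf 1_Ae^{C(1+k)D_I}\big]\le C\,Q_*(A)^{1-2/r_k}\,e^{Cr_k(1+k)^2|I|/n}\le C\,Q_*(A)\,e^{2k+o(1)k^2}.$$
The last step uses $\ell/r_k\le1+k$, $r_k\le2\ell$ and $\ell|I|=o(n)$.

Let $A'$ be an event depending only on the groups outside $I$. Apply (B.1) to $A\cap A'$ and factor the expectation by independence. Bound the factor for $I^c$ exactly as in the derivation of (B.2). For large $n$ we obtain
$$P(A\cap A'\cap\Omega_{ij})\le C\,Q_*(A)\,Q_*(A')^c\,e^{-ck^2}.$$
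Sum this once over $k\ge R-1$ with $A'$ the whole space, and once over all cells with $A'=\{\|\bar T_{I^c}\|>R\}$. By Chebyshev's inequality,
$$P\big(A\cap\Omega\cap\{|\Delta|>R\text{ or }\|\bar T_{I^c}\|>R\}\big)\le CR^{-c}\,Q_*(A).$$
Finally, $P(\Omega^c)$ and $P(\|\bar T_I\|>1)$ are $o(Q_*(A))$, by Lemma B.3, (B.2) and (B.3). This proves (b). ∎

## Appendix C. Analysis of State Evolution and Calibration

### C.1 Proof of Proposition 3.1

Here $\Sigma$ is general and $v=\Sigma^{1/2}(\beta-b)$. Define
$$\psi(\tau,\rho)=\frac\rho2\Big(\frac{\sigma^2}\tau+\tau\Big)-\frac{\rho^2}2+\frac1n\mathbb E\min_b\Big\{\frac\rho{2\tau}\|v\|^2+\rho\langle Z,v\rangle+h(b)\Big\}.$$
The inner minimizer is $\eta(\beta+\tau\Sigma^{-1/2}Z;\rho/\tau)$. It is continuous in $(\tau,\rho)$ and grows at most linearly in $Z$, locally uniformly in the parameters. The envelope theorem gives
$$\partial_\tau\psi=\frac\rho{2\tau^2}\Big(\tau^2-\sigma^2-\frac{\mathbb E\|v\|^2}n\Big),\qquad\partial_\rho\psi=\frac{\tau^2+\sigma^2+\mathbb E\|v\|^2/n}{2\tau}-\rho+\frac{\mathbb E\langle Z,v\rangle}n.\tag{C.1}$$
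Stein's identity gives $\mathbb E\langle Z,v\rangle=-\tau\,\mathbb E\operatorname{div}\eta$. So the stationary points of $\psi$ are exactly the solutions of (2.1), with $\zeta=\rho/\tau$.

The expected minimum is concave in $\rho$. It is convex in $\tau$, because $\|v\|^2/\tau$ is jointly convex. Hence $\psi$ is $1$-strongly concave in $\rho$, and convex in $\tau$ with curvature at least $\rho\sigma^2/\tau^3$. It therefore has at most one stationary point.

Taking $b=0$ gives $\psi(1,\rho)\le C_1\rho-\rho^2/2$. For a lower bound, split $g=\Sigma^{1/2}Z$ as $g'+g''$, where $g''=\eta_{\rm soft}(g;1/(M\rho))$. Then $\mathbb Eg'=0$, and $\rho\langle g',b\rangle\le h(b)$ by (A4). Completing the square shows that the expected minimum is at least $-\frac{\rho\tau}2\mathbb E\|\Sigma^{-1/2}g''\|^2$.

At a sufficiently small $\rho_0=\rho_0(M)\le1/M$, we have $\mathbb E\|\Sigma^{-1/2}g''\|^2\le n/2$. Thus
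$$\psi(\tau,\rho_0)\ge\frac{\rho_0}2\Big(\frac{\sigma^2}\tau+\frac\tau2\Big)-\frac{\rho_0^2}2\ge c.$$
By the minimax theorem, $\psi$ has a saddle point $(\tau_*,\rho_*)$ on $[1/R,R]^2$. If $R>1/\rho_0$, then
$$\psi(\tau_*,\rho_0)\le\psi(1,\rho_*)\le C_1\rho_*-\rho_*^2/2.$$
The last two displays bound $\tau_*$ and $\rho_*$ above and below, independently of $R$. For large $R$ the saddle point is therefore interior, hence stationary. ∎

### C.2 Proof of Lemma B.2

Convexity in $\tau$ and concavity in $\rho$ give
$$(\tau-\tau_*)\partial_\tau\psi-(\rho-\rho_*)\partial_\rho\psi\ge\psi(\tau,\rho_*)-\psi(\tau_*,\rho).$$
By the curvature bounds, the right side is at least $c((\tau-\tau_*)^2+(\rho-\rho_*)^2)$ for bounded $\tau$. Hence
$$\|\nabla\psi(\tau,\rho)\|\ge c\big(|\tau-\tau_*|+|\rho-\rho_*|\big).\tag{C.2}$$
Substituting $Z=s/\rho-v/\tau$ in (C.1) gives
$$\partial_\tau\psi=-\frac\rho2E_{\tau,\rho}\epsilon_1,\qquad\partial_\rho\psi=-\frac\tau2E_{\tau,\rho}\epsilon_1-\sigma E_{\tau,\rho}\epsilon_2.$$
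Both claims about $\epsilon$ follow. Finally, $E_*K=E_*\operatorname{tr}J=n(1-\zeta_*)$ by (2.1). ∎

### C.3 Proof of Lemma B.1

Couple the parameters $(\tau,\rho)$ and $(\tau_*,\rho_*)$ through the same $Z$, and let $\zeta=\rho/\tau$. Then $s=\rho Z+\zeta v$. Monotonicity of $\partial h$ gives $\langle s-s_*,v-v_*\rangle\le0$, so
$$\zeta\|v-v_*\|\le|\rho-\rho_*|\,\|Z\|+|\zeta-\zeta_*|\,\|v_*\|.$$
Since $\mathbb E\|v_*\|^2\le n\tau_*^2$, we get $\mathbb E(\|v\|^2+\|s\|^2)\le Cn$. Also $K\le p$.

Each of $\|v\|$, $\|s\|$ and $\|v+s\|$ is a $C$-Lipschitz function $F$ of $Z$ with $\mathbb EF\le C\sqrt n$. The variable $F_0=F-\mathbb EF$ is sub-Gaussian, and
$$F^2-\mathbb EF^2=2(\mathbb EF)F_0+(F_0^2-\mathbb EF_0^2).$$
Hölder's inequality and polarization now give the stated exponential bound for the first three entries of $T$.

For $K$, write $q_{\tau e^{-t},\rho}/q_{\tau,\rho}=e^{tK+L_t}$, where
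$$L_t=(e^t-1)\frac{\langle s,v\rangle}{\rho\tau}-(e^{2t}-1)\frac{\|v\|^2}{2\tau^2}.$$
This likelihood ratio has mean one. By Cauchy–Schwarz and the bound just proved, for $|t|\le c$,
$$E_{\tau,\rho}\,e^{tK/2}\le\big(E_{\tau,\rho}\,e^{-L_t}\big)^{1/2}\le e^{t\mu/2+Cnt^2},\qquad\mu=E_{\tau,\rho}\Big[\frac{\|v\|^2}{\tau^2}-\frac{\langle s,v\rangle}{\rho\tau}\Big].$$
This holds for both signs of $t$, which forces $\mu=E_{\tau,\rho}K$. One more application of Hölder's inequality combines the four entries.

Under (A5), both $\nu$ and $q_{\tau,\rho}$ factor over groups. Moreover $\|s_I\|\le\lambda\sqrt{|I|}$ and $v_I=\tau(s_I/\rho-Z_I)$. The same proof therefore applies with $|I|$ in place of $n$. ∎

### C.4 Proof of Lemma B.3

We use the Gaussian min-max theorem [15, Theorem 3]. Let $G,g,Z$ be an independent standard Gaussian matrix and vectors. Let $\mathcal V,\mathcal U$ be compact sets and $F$ a continuous function, and put
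$$\Phi=\min_{v\in\mathcal V}\max_{a\in\mathcal U}\{a^\top Gv+F(v,a)\},$$
$$\phi=\min_{v\in\mathcal V}\max_{a\in\mathcal U}\{\|v\|\langle g,a\rangle+\|a\|\langle Z,v\rangle+F(v,a)\}.$$
Then $\mathbb P(\Phi<t)\le2\mathbb P(\phi\le t)$ for all $t$. If both sets are convex and $F$ is convex-concave, then also $\mathbb P(\Phi>t)\le2\mathbb P(\phi\ge t)$.

Take $\mathcal V=\{v:d\le2\tau_*\}$, where $d=\|v\|/\sqrt n$, and define
$$\tau(v)=\sqrt{\sigma^2+d^2},\qquad\rho(v)=\frac{\|w+Xv\|}{\sqrt n},\qquad\mathcal C(v)=\frac{\rho(v)^2}2+\frac{h(\beta-v)}n,$$
$$N(v)=\frac{\|w+dg\|}{\sqrt n}+\frac{\langle Z,v\rangle}n,\qquad\Psi(v)=\frac1n\Big\{\frac{\zeta_*}2\|v\|^2+\rho_*\langle Z,v\rangle+h(\beta-v)\Big\}.$$

Let $v_*$ minimize $\Psi$ over $\mathbb R^p$. It is $\tau_*$-Lipschitz in $Z$, and $\mathbb E\|v_*\|^2\le Cn$. The gradient of $\Psi(v_*)$ in $Z$ is $\rho_*v_*/n$. So $\Psi(v_*)$ is $C/\sqrt n$-Lipschitz on the ball $\|Z\|\le2\sqrt{Mn}$, and it concentrates around a deterministic number $\Psi_0$.

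Fix a small $\delta>0$. By Gaussian concentration and Lemma B.1, outside an event of probability $C_\delta e^{-c_\delta n}$, each of the following is at most $\delta$:
$$|\Psi(v_*)-\Psi_0|,\quad|\tau(v_*)-\tau_*|,\quad\Big|\frac{\langle Z,v_*\rangle}n-(\rho_*-\tau_*)\Big|,\quad\sup_{v\in\mathcal V}\Big|\frac{\|w+dg\|}{\sqrt n}-\tau(v)\Big|.$$
Work on this good event, and put $\psi_0=\Psi_0+\zeta_*(\sigma^2+\tau_*^2)/2-\rho_*^2/2$. Uniformly on $\mathcal V$,
$$\rho_*N(v)-\frac{\rho_*^2}2+\frac{h(\beta-v)}n=\psi_0+\Psi(v)-\Psi(v_*)-\frac{\zeta_*}2(\tau(v)-\tau_*)^2+O(\delta).\tag{C.3}$$
Strong convexity of $\Psi$ and the Lipschitz constant of $\tau(\cdot)$ on $\mathcal V$ give
$$\Psi(v)-\Psi(v_*)\ge\frac{\zeta_*}{2n}\|v-v_*\|^2\ge\frac{\zeta_*}2\Big(1+\frac{\sigma^2}{4\tau_*^2}\Big)(\tau(v)-\tau(v_*))^2.$$
So the left side of (C.3) is at least $\psi_0+c_3(\tau(v)-\tau_*)^2-C\delta$, where $c_3=\zeta_*\sigma^2/(8\tau_*^2)$.

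Write $\rho_*\rho(v)=\max_{\|a\|=\rho_*}\langle a,w+Xv\rangle/\sqrt n$. Apply the first comparison inequality, with the term $-c_3(\tau(v)-\tau_*)^2$ included in the objective. Except with exponentially small probability, all $v\in\mathcal V$ satisfy
$$\mathcal C(v)\ge\psi_0+\tfrac12(\rho(v)-\rho_*)^2+c_3(\tau(v)-\tau_*)^2-C\delta.\tag{C.4}$$

For a matching upper bound, work on the event $\|X\|_{\rm op}\le2+\sqrt M$, which fails with probability at most $e^{-n/2}$. For $v\in\mathcal V$, the value $\rho(v)^2/2$ is then the maximum of $\langle a,w+Xv\rangle/\sqrt n-\|a\|^2/2$ over a ball of constant radius.

The corresponding comparison problem has value at most $N(v_*)^2/2+h(\beta-v_*)/n$. Since $N(v_*)=\rho_*+O(\delta)$, this equals $\psi_0+O(\delta)$ by (C.3). The second comparison inequality gives $\min_{\mathcal V}\mathcal C\le\psi_0+C\delta$, again except with exponentially small probability.

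By (C.4), the minimizer over $\mathcal V$ satisfies $|\tau(v)-\tau_*|+|\rho(v)-\rho_*|\le C\sqrt\delta$. For small $\delta$ it is interior, so by convexity it equals $\beta-\hat\beta$. Also $\|X^\top(y-X\hat\beta)\|\le2\rho_*(2+\sqrt M)\sqrt n$. Choose $\delta$ with $C\sqrt\delta\le\delta_0$ and apply Lemma A.1. ∎
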